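# Uniform stationarity results for linearly constrained generating set search with a fixed pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolda, Lewis, and Torczon showed that, at unsuccessful iterations of linearly constrained generating set search, a measure of stationarity is bounded in terms of the step-length parameter. Their constant depends on the conditioning of the constraint matrix and on the size of the gradient. We remove both dependencies for objectives with Lipschitz gradient, provided that steps are shortened to stay feasible and that the directions form a fixed pattern generating every tangent cone. The constant is then $(2m/c)^{O(m)}$, where $m$ is the number of constraints and $c$ is the least cosine measure of the pattern on these cones. On a polytope, the dependence on $c$ can be replaced by one factor of the diameter. Exponential growth in $m$ is unavoidable in both results. For the original, iterate-dependent directions, the same step rule removes the gradient bound and confines the conditioning to a higher-order term.

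## 1. Introduction

This paper concerns generating set search (GSS) methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\},\tag{1.1}$$

where $A$ has $m$ rows. These methods compare values of $f$ at feasible points and use no derivatives. Their convergence was established by Lewis and Torczon [8] and by Lucidi, Sciandrone, and Tseng [9].

Kolda, Lewis, and Torczon [7, Theorem 4.4] related a measure of stationarity $\chi$ to the step-length parameter $\Delta_k$. At an unsuccessful iteration with $\Delta_k$ small enough,

$$\chi(x_k)\le C\left(M\Delta_k\beta_{\max}+\frac{\rho(\Delta_k)}{\Delta_k\beta_{\min}}\right).\tag{1.2}$$

Here $M$ is a Lipschitz constant of $\nabla f$, $\rho$ is the forcing function, and $\beta_{\min},\beta_{\max}$ bound the lengths of the directions. The constant $C$ depends on $M$, on a cosine measure $c_{\min}$ of the directions, on a bound $\gamma$ for $\|\nabla f\|$, and on the entries of $A$. It can be arbitrarily large for two constraints in the plane, even with $c_{\min}$, $\gamma$, and $M$ held fixed. The journal version of [7] and the complexity analysis of Gratton, Royer, Vicente, and Zhang [4] also have constants that depend on $A$ and $\gamma$.

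The closest recent work is that of Roberts and Royer [10]. They obtain complexity bounds when every short feasible displacement is a nonnegative combination of trial steps with bounded coefficient sum, and they design polling sets to have this property. Two other techniques are known to give constants free of $A$. One is the interpolation of function values in model-based methods [6]. The other is decomposition into elementary vectors, or circuits [1, 11, 13], which requires a particular and usually very large set of directions.

We show that the directions need no special design. Suppose each trial step is the longest feasible one up to the nominal length, which is one of the options in [7]. Then the following hold.

1. With the directions of [7], the constant in (1.2) can be taken to be $(1+O(\Delta_k))/c_{\min}$. The gradient bound disappears, and $A$ enters only the $O(\Delta_k)$ term (Theorem 4.3).
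2. Our main result concerns an *arbitrary* fixed pattern that generates the tangent cones of $\Omega$. Here the constant depends only on $c_{\min}$ and the number $q$ of nearby constraints (Theorem 4.4). No rank or nondegeneracy assumption is made.
3. On a polytope, the dependence on $c_{\min}$ can be traded for a factor of the diameter. Either a fixed pattern can stall at a nonstationary vertex, or it satisfies a bound involving only $m$ and the diameter (Theorem 4.5).

For fixed $c_{\min}$, the constant in the main result is $2^{O(q\log q)}$. Theorem 4.6 shows that $2^{\Omega(q)}$ is necessary.

Notation is collected in §2, and the algorithm is described in §3. The stationarity results are in §4. The geometry on which they rest is in Appendix A. For comparison, Appendix B records what the larger pattern of elementary vectors gives.

## 2. Notation and geometric quantities

Norms are Euclidean unless marked otherwise. We scale the rows $a_i^T$ of $A$ to have unit length. For $x\in\Omega$ and $\varepsilon\ge0$, let

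$$I(x,\varepsilon)=\{i\mid b_i-a_i^Tx\le\varepsilon\},\qquad T(x,\varepsilon)=\{w\mid a_i^Tw\le0\text{ for all } i\in I(x,\varepsilon)\}.$$

Thus $T(x,0)$ is the tangent cone at $x$. We also use the subspace

$$L(x)=\{w\mid a_i^Tw=0\text{ for all } i\in I(x,0)\},$$

which is parallel to the smallest face of $\Omega$ containing $x$.

We write $v_K$ for the projection of $v$ onto a closed convex cone $K$. The vector $v-v_K$ lies in the polar of $K$ and is orthogonal to $v_K$.

Let $\mathcal G$ be a finite set of nonzero vectors and let $0<c\le1$. We say that $\mathcal G$ **$c$-spans** $K$ if, whenever $v_K\ne0$, some $d\in\mathcal G\cap K$ satisfies

$$v^Td\ge c\,\|v_K\|\,\|d\|.$$

We call $\mathcal G$ **$c$-complete** if it $c$-spans $T(y,0)$ for every $y\in\Omega$. There are finitely many tangent cones, so any finite set containing generators for all of them is $c$-complete for some $c>0$ [7, Proposition A.1].

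A **step along $\mathcal G$** is a positive multiple of a member of $\mathcal G$. An **edge direction** of a polytope is the difference of two adjacent vertices, in either order. We say that $\mathcal G$ contains a direction if it contains a positive multiple of it.

As in [7], stationarity is measured by

$$\chi(x)=\max\{-\nabla f(x)^Tw\mid x+w\in\Omega,\ \|w\|\le1\},$$

which vanishes exactly at Karush–Kuhn–Tucker (KKT) points. More precise information is carried by multipliers. We call $x\in\Omega$ a **$(\kappa,\tau)$-KKT point** if there is $\mu\ge0$ with

$$\|\nabla f(x)+A^T\mu\|\le\kappa,\qquad \mu^T(b-Ax)\le\tau.$$

At such a point,

$$-\nabla f(x)^Tw\le\kappa\|w\|+\tau\quad\text{whenever } x+w\in\Omega.\tag{2.1}$$

In particular, $\chi(x)\le\kappa+\tau$.

## 3. The GSS algorithm

Let $\rho$ be a nonnegative forcing function.

> **Algorithm 3.1.** Choose $x_0\in\Omega$ and $\Delta_0>0$. For $k=0,1,2,\dots$:
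>
> **Step 1.** Choose a finite set of directions $\mathcal G_k$. For each $d\in\mathcal G_k$, form a feasible trial point $x_k+\tilde\Delta_k(d)\,d$ with $0\le\tilde\Delta_k(d)\le\Delta_k$.
>
> **Step 2.** If some trial point $y$ has $f(y)<f(x_k)-\rho(\Delta_k)$, set $x_{k+1}=y$ and $\Delta_{k+1}=\phi_k\Delta_k$ with $\phi_k\ge1$.
>
> **Step 3.** If there is no such point, the iteration is *unsuccessful*. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\theta_k\Delta_k$ with $0<\theta_k<1$.

This is the algorithm of [7] without its stopping test and optional extra directions. Extra trial points do not affect our upper bounds.

### 3.1. Conditions on the search directions

The first two conditions come from [7].

> **Condition 1.** There are $c_{\min}>0$ and $\varepsilon_*>0$ such that $\mathcal G_k$ $c_{\min}$-spans $T(x_k,\varepsilon)$ for all $k$ and all $\varepsilon\in[0,\varepsilon_*]$.

> **Condition 2.** For all $k$ and all $d\in\mathcal G_k$, we have $0<\beta_{\min}\le\|d\|\le\beta_{\max}$.

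Put

$$\delta_k=\Delta_k\beta_{\min},\qquad q_k=|I(x_k,\delta_k)|.$$

In the main result, Condition 1 is replaced by a condition on nearby faces.

> **Condition 3.** There is $c_{\min}>0$ such that, for all $k$, the set $\mathcal G_k$ $c_{\min}$-spans $L(y)$ for every $y\in\Omega$ with $\|y-x_k\|\le\delta_k$.

By Proposition A.1, Condition 3 holds whenever $\mathcal G_k$ is a fixed $c_{\min}$-complete pattern. In particular, it holds for any fixed pattern that satisfies Condition 1 wherever the iterate lies in $\Omega$. Only the case $\varepsilon=0$ of Condition 1 is needed for this.

### 3.2. The choice of step

We use rule (3.3) of [7].

> **Condition 4.** For all $k$ and $d\in\mathcal G_k$, $\ \tilde\Delta_k(d)=\max\{t\in[0,\Delta_k]\mid x_k+td\in\Omega\}$.

If infeasible steps are simply discarded, the dependence on $\gamma$ cannot be removed. For example, take $\Omega=(-\infty,0]$, $f(x)=-\gamma x$, $\mathcal G_k=\{\pm1\}$, and $x_k=-\Delta_k/2$ with $\Delta_k\le2$. The iteration is then unsuccessful, and $\chi(x_k)=\gamma\Delta_k/2$.

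## 4. Stationarity results

We do not require the level set of $f$ to be bounded.

> **Assumption 4.1.** The function $f$ is continuously differentiable near $\Omega$, and $\nabla f$ is Lipschitz with constant $M$ on $\mathcal F=\{x\in\Omega\mid f(x)\le f(x_0)\}$.

Our bounds are stated in terms of

$$\sigma_k=\frac12M\Delta_k\beta_{\max}+\frac{\rho(\Delta_k)}{\Delta_k\beta_{\min}},$$

which is at most the quantity in parentheses in (1.2). In the proofs of this section, $g=-\nabla f(x_k)$ and $s=b-Ax_k$.

**Lemma 4.2.** *Suppose Conditions 2 and 4 and Assumption 4.1 hold, and iteration $k$ is unsuccessful. If $p$ is a step along $\mathcal G_k$ with $x_k+p\in\Omega$, then*

$$g^Tp\le\sigma_k\max\{\|p\|,\delta_k\}\qquad\text{and}\qquad g^Tp\le\sigma_k\|p\|+\rho(\Delta_k).$$

*Proof.* Let $p$ be a positive multiple of $d\in\mathcal G_k$. Put $u=p/\|p\|$ and $\alpha=g^Tu$. We may assume $\alpha>0$. Let $\ell>0$ be the length of the trial step along $d$.

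Let $\ell'$ be the largest number in $(0,\ell]$ such that $f(x_k+tu)\le f(x_k)$ for all $t\in[0,\ell']$. This segment lies in $\mathcal F$, so

$$f(x_k+\ell'u)\le f(x_k)-\alpha\ell'+\tfrac12M\ell'^2.$$

The left side equals $f(x_k)$ if $\ell'<\ell$, and it is at least $f(x_k)-\rho(\Delta_k)$ if $\ell'=\ell$. In both cases,

$$\alpha\le\tfrac12M\ell+\rho(\Delta_k)/\ell.$$

If $\ell=\Delta_k\|d\|$, this gives $\alpha\le\sigma_k$. Otherwise Condition 4 gives $\|p\|\le\ell\le\Delta_k\beta_{\max}$, and hence

$$g^Tp\le\tfrac12M\Delta_k\beta_{\max}\|p\|+\rho(\Delta_k).$$

Either conclusion implies both inequalities. ∎

We first treat the directions of [7]. By Hoffman's error bound [5], there is a finite $H=H(A)$ with the following property. Let $\mu\ge0$ be supported on an index set $I$, and let $u$ lie in the cone generated by $\{a_i\mid i\in I\}$. Then some $\mu'\ge0$ supported on $I$ satisfies

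$$A^T\mu'=u,\qquad\|\mu'-\mu\|_1\le H\|u-A^T\mu\|.\tag{4.1}$$

**Theorem 4.3.** *Suppose Conditions 1, 2, and 4 and Assumption 4.1 hold. If iteration $k$ is unsuccessful and $\delta_k\le\varepsilon_*$, then $x_k$ is a $(\sigma_k/c_{\min},\ q_kH\delta_k\sigma_k/c_{\min})$-KKT point. In particular,*

$$\chi(x_k)\le(1+q_kH\delta_k)\,\frac{\sigma_k}{c_{\min}}.$$

*Proof.* Let $\varepsilon_1<\dots<\varepsilon_J$ be the distinct values of the $s_i$ in $(0,\delta_k]$, so that $J\le q_k$. Put $\varepsilon_0=0$ and $\varepsilon_{J+1}=\delta_k$. For $0\le j\le J$, let $T_j=T(x_k,\varepsilon_j)$ and $r_j=g_{T_j}$.

Every vector of length $\varepsilon_{j+1}$ in $T_j$ is a feasible displacement from $x_k$. Condition 1 and Lemma 4.2 therefore give

$$\varepsilon_{j+1}\|r_j\|\le\delta_k\sigma_k/c_{\min}.\tag{4.2}$$

For $j<J$ we have $r_{j+1}\in T_j$, so

$$\|r_j-r_{j+1}\|^2\le\|g-r_{j+1}\|^2-\|g-r_j\|^2=\|r_j\|^2-\|r_{j+1}\|^2\le\|r_j\|^2.$$

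The vector $g-r_j$ lies in the cone generated by the $a_i$ with $i\in I(x_k,\varepsilon_j)$. Using (4.1), choose successively $\mu^0,\dots,\mu^J\ge0$, with $\mu^j$ supported on $I(x_k,\varepsilon_j)$, such that

$$A^T\mu^j=g-r_j,\qquad\|\mu^{j+1}-\mu^j\|_1\le H\|r_j\|.$$

Then $s^T\mu^0=0$, and by (4.2),

$$s^T(\mu^{j+1}-\mu^j)\le\varepsilon_{j+1}H\|r_j\|\le H\delta_k\sigma_k/c_{\min}.$$

Summing over $j$ bounds $s^T\mu^J$ as required. Finally, (4.2) with $j=J$ gives $\|g-A^T\mu^J\|\le\sigma_k/c_{\min}$. ∎

The leading term $\sigma_k/c_{\min}$ is the bound that holds without constraints. The dependence on $A$, however, cannot be removed under Condition 1 alone. For $0<\eta\le1$, let

$$\Omega=\{(t,w)\mid |w|\le\eta(1-t)\},\qquad f(t,w)=-t,\qquad x_k=0.$$

The unit vectors along $(\pm1,\pm1)$ and $(-1,\pm\eta)$ satisfy Condition 1 at $x_k$ with $c_{\min}=1/\sqrt2$. No feasible step along them reduces $f$ by more than $\eta$. The iteration is therefore unsuccessful when $\eta\le\rho(\Delta_k)$, although $\chi(x_k)=1$.

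A complete pattern would also contain the directions $(1,\pm\eta)$, which lead to the tip of this wedge. The main theorem shows that, on every polyhedron, the directions belonging to nearby faces remove the dependence on $A$. Define

$$\Gamma(q,c)=6\left(\frac{30(q+1)^2}{c}\right)^{q+1}.$$

**Theorem 4.4.** *Suppose Conditions 2 and 4 and Assumption 4.1 hold. Suppose that $\mathcal G_k$ is a fixed $c_{\min}$-complete pattern or, more generally, that Condition 3 holds. Let $\Gamma_k=\Gamma(q_k,c_{\min})$. If iteration $k$ is unsuccessful, then*

$$\chi(x_k)\le\Gamma_k\max\{1,\delta_k\}\,\sigma_k,$$

*and $x_k$ is a $(\Gamma_k\sigma_k,\ \Gamma_k\delta_k\sigma_k)$-KKT point.*

*Proof.* Suppose $x_k+v\in\Omega$, $\|v\|\le\delta_k$, and $g^Tv>0$. Proposition A.4(a) gives a step $p$ along $\mathcal G_k$ with

$$x_k+p\in\Omega,\qquad\|p\|\le\delta_k,\qquad g^Tv\le\Gamma_k\,g^Tp.$$

By Lemma 4.2, $g^Tv\le\Gamma_k\delta_k\sigma_k$. A longer feasible displacement can be scaled down to length $\delta_k$. Hence

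$$g^Tv\le\Gamma_k\sigma_k\max\{\|v\|,\delta_k\}\quad\text{whenever }x_k+v\in\Omega.$$

This bounds $\chi(x_k)$, and Proposition A.5 supplies the multipliers. ∎

When $\rho(t)=O(t^2)$, the complementarity error in Theorems 4.3 and 4.4 is $O(\Delta_k^2)$. This has a consequence that a bound on $\chi$ alone does not give. If $f$ is strongly convex on $\Omega$ with modulus $\lambda$, then (2.1) shows that a $(\kappa,\tau)$-KKT point $x$ satisfies

$$f(x)-\min_\Omega f\le\frac{\kappa^2}{2\lambda}+\tau.$$

The objective error at unsuccessful iterations is therefore $O(\Delta_k^2)$.

On a polytope, no assumption about angles is needed.

**Theorem 4.5.** *Let $\Omega$ be a polytope of diameter $D$, let $\mathcal G_k=\mathcal G$ for all $k$, and suppose Conditions 2 and 4 hold.*

*(a) If $\mathcal G$ contains every edge direction of $\Omega$, then under Assumption 4.1 every unsuccessful iteration satisfies*

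$$\chi(x_k)\le\max_{y\in\Omega}\nabla f(x_k)^T(x_k-y)\le\Gamma(m,1)\max\{D,\delta_k\}\,\sigma_k.$$

*(b) Otherwise, there are a linear $f$ and a vertex $x_0$ with $\chi(x_0)>0$ from which every iteration of Algorithm 3.1 is unsuccessful.*

*Proof.* Part (a) follows from Proposition A.4(b) and Lemma 4.2, since every feasible step has length at most $D$.

For (b), let $e$ be a missing edge direction and let $x_0$ be the vertex from which it starts. Then $e$ spans an extreme ray of the pointed cone $T(x_0,0)$. It therefore lies outside the closed cone generated by $\mathcal G\cap T(x_0,0)$. Choose $g$ with $g^Te>0$ and $g^Td\le0$ for all $d\in\mathcal G\cap T(x_0,0)$, and let $f(x)=-g^Tx$. No feasible step along $\mathcal G$ from $x_0$ decreases $f$. ∎

The constants in these two theorems must grow exponentially, even for patterns whose cosine measure is close to one.

**Theorem 4.6.** *Let $0<c<1$, let $\ell\ge1$ be an integer, and suppose $\rho(1)>0$. There are a polytope of diameter at most $1$ with $m=8\ell+1$ constraints, a $c$-complete pattern of unit vectors containing every edge direction, and a linear $f$ with the following property. Under Condition 4, an iteration with $x_k=0$ and $\Delta_k=1$ is unsuccessful, and*

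$$\chi(x_k)=2^{\ell-1}\sigma_k,$$

*where $\sigma_k$ is computed with $M=0$ and $\beta_{\min}=\beta_{\max}=1$.*

*Proof.* Let $n=2\ell+1$. Choose $\vartheta\in(0,\pi/8)$ with $\cos^n(4\vartheta)\ge c$, and put $\eta=\tan\vartheta/\sqrt{2\ell}$. Let $\Omega$ consist of the points $(t,w_1,\dots,w_\ell)\in\mathbb R\times(\mathbb R^2)^\ell$ with

$$t\le\tfrac12,\qquad\|w_j\|_\infty\le\eta t,\qquad\|w_j\|_1\le\eta\,2^{1-j}(1-t)\qquad(1\le j\le\ell).$$

Every nonzero point of $\Omega$ is within angle $\vartheta$ of $e=(1,0,\dots,0)$. The diameter is thus at most $\frac12+\tan\vartheta<1$.

*The pattern.* Begin with all unit edge directions. For each subspace $L=L(y)$ of dimension at least two, let $Z_L$ be the set of unit vectors in $L$ at angle greater than $\vartheta$ from $e$. Add to the pattern a finite subset of $Z_L$ that comes within angle $\vartheta$ of every point of $Z_L$. None of the added directions is feasible at $0$.

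A unit vector of $L$ outside $Z_L$ enters $Z_L$ when rotated within $L$ through the angle $3\vartheta$. Hence the pattern $\cos(4\vartheta)$-spans every $L(y)$. By Proposition A.1, it is $c$-complete.

*The edges.* Only directions that increase $t$ can be feasible at $0$. Consider an edge on which $t$ varies, and parametrize it by $t$. Choose a relative interior point at which $u=t/(1-t)\in(0,1)$ is not a power of two.

Each section of $\Omega$ at a fixed level $t$ is a product of $\ell$ polygons, and the edge meets the section in a vertex. Near the chosen point, each $w_j$ therefore follows a vertex of its polygon. There are two cases.

- Suppose $2^{-j}<u<2^{1-j}$ for some $j\le\ell$. Polygon $j$ is then an octagon, whose vertices are $\eta\,(t,\ 2^{1-j}(1-t)-t)$ up to signs and order. One coordinate of $dw_j/dt$ has absolute value $\eta(1+2^{1-j})>\eta$. The edge direction is infeasible at $0$.
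- Suppose $u<2^{-\ell}$. Polygon $\ell$ is then a square, and $dw_\ell/dt=\eta(\pm1,\pm1)$. A feasible step from $0$ along the edge direction must have $2t\le2^{1-\ell}(1-t)$, so that $t<2^{-\ell}$.

Now take $f=-2^\ell\rho(1)\,t$. No feasible step along the pattern decreases $f$ by more than $\rho(1)=\sigma_k$. Since $e/2\in\Omega$, we have $\chi(0)=2^{\ell-1}\rho(1)$. ∎

Finally, the usual counting argument for direct search [3, 14] turns Theorem 4.4 into a rate that is uniform over all polyhedra with $m$ constraints.

**Theorem 4.7.** *Assume the hypotheses of Theorem 4.4, with unit directions. Suppose also that $\rho(t)=at^2$ with $a>0$, that $\theta_k=\theta$ and $\phi_k\le\phi$, and that $f\ge f_{\rm low}$ on $\Omega$. Put*

$$E=\frac{\Delta_0^2+\phi^2(f(x_0)-f_{\rm low})/a}{1-\theta^2}.$$

*Then for every integer $K\ge E/\min\{\Delta_0,\theta\}^2$,*

$$\min_{k<K}\chi(x_k)\le\Gamma(m,c_{\min})\,\frac{M/2+a}{\theta}\sqrt{\frac EK}.$$

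*Proof.* The sum of $a\Delta_k^2$ over successful iterations is at most $f(x_0)-f_{\rm low}$. Summing the squared updates of $\Delta_k$ then gives $\sum_{k=0}^K\Delta_k^2\le E$.

Let $j$ be the first index minimizing $\Delta_j$ over $0\le j\le K$. Then $\Delta_j<\sqrt{E/K}\le\Delta_0$. Thus $j\ge1$, iteration $j-1$ is unsuccessful, and $\Delta_{j-1}\le\theta^{-1}\sqrt{E/K}\le1$. Apply Theorem 4.4 to that iteration. ∎

## 5. Conclusions

With longest feasible steps and a fixed complete pattern, the step-length parameter certifies stationarity however ill conditioned the constraints are and however large the gradient is. The constant involves only the number of nearby constraints and the cosine measure of the pattern. In the terms of [10], the shortened steps of every such pattern cover the short feasible displacements, with coefficient sum at most $\Gamma(q,c_{\min})$. This follows from Proposition A.4 by separation.

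Theorem 4.4 requires polling directions for all nearby faces, and these can be numerous. Its constant is large, so Theorem 4.3 gives the better estimate when it applies and $A$ is well conditioned. For fixed $c_{\min}<1$, the best constant lies between $2^{\Omega(q)}$ and $2^{O(q\log q)}$. We have not determined whether the logarithm is needed.

## Appendix A. Geometric results on faces and feasible steps

The results of this appendix do not involve $f$. The first relates tangent cones to faces.

**Proposition A.1.** *If $\mathcal G$ is $c$-complete, then it $c$-spans $L(y)$ for every $y\in\Omega$. Conversely, if it $c$-spans every $L(y)$, then it is $c^n$-complete.*

*Proof.* Let $T=T(y,0)$, $L=L(y)$, and $\nu=\sum_{i\in I(y,0)}a_i$. Suppose $v_L\ne0$. For $\lambda>0$, the projection of $v_L+\lambda\nu$ onto $T$ is $v_L$. Hence some $d\in\mathcal G\cap T$ satisfies

$$(v_L+\lambda\nu)^Td\ge c\,\|v_L\|\,\|d\|.$$

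Every $d\in T\setminus L$ has $\nu^Td<0$, and $\mathcal G$ is finite. For large $\lambda$, therefore, $d\in L$, and the left side equals $v^Td$.

For the converse, note that the span of any face of $T$ has the form $L(y')$ with $y'\in\Omega$. Let $K$ be a face of $T$ with $v_K\neq0$, starting with $K=T$. Let $\Phi$ be the face of $K$ that contains $v_K$ in its relative interior. The projection of $v$ onto the span of $\Phi$ is $v_K$. Hence some unit step $d$ along $\mathcal G$ in that span has $v^Td\ge c\|v_K\|$.

If $d\in\Phi$, stop. Otherwise the segment from $v_K/\|v_K\|$ to $d$ meets a proper face $K'$ of $\Phi$ at a point $w$ with $\|w\|\le1$ and $v^Tw\ge c\|v_K\|$. Thus $\|v_{K'}\|\ge c\|v_K\|$, and we repeat the argument with $K'$. The dimension falls each time and stays positive, so there are at most $n$ rounds. ∎

In the next two propositions,

$$P=\{y\mid a_i^Ty\le s_i,\ 1\le i\le q\}\qquad\text{with }s\ge0,$$

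and $L(y)$ refers to $P$. The key step is to find a face along which a given linear function varies nearly as fast as several others. We do this by averaging over perturbed objectives, an idea familiar from the analysis of the shadow simplex method [2].

**Proposition A.2.** *Let $v\in P$ satisfy $g^Tv=1$ and $\|v\|\le r$. Let $u_1,\dots,u_\ell$, with $\ell\ge0$, satisfy $u_i^Tv\ge-1$ and $u_i^Ty\le1$ for all $y\in P$. Put $C=30(\ell+1)^{3/2}$.*

*(a) There is $y\in P$ with $\|y\|\le6\sqrt{\ell+1}\,r$ such that $L=L(y)$ satisfies*

$$r^{-2}+\sum_{i=1}^\ell\|(u_i)_L\|^2\le C^2\|g_L\|^2.$$

*(b) If $P$ is bounded, it has an edge direction $e$ with $g^Te>0$ and $|u_i^Te|\le C\,g^Te$ for all $i$.*

*Proof.* Let $P'=\{y\in P\mid0\le g^Ty\le1\}$, which contains $0$ and $v$. Put $R=12\ell+1$ and $W=[-R,R]\times[1,2]^\ell$. For $\omega=(t,\xi)\in W$, let

$$z=tg+\sum_i\xi_iu_i,$$

and let $y=y(\omega)$ be the projection of $r^2z$ onto $P'$. Equivalently, $y$ maximizes $z^Ty-\|y\|^2/(2r^2)$ over $P'$. Let $L'=L'(\omega)$ be the subspace parallel to the smallest face of $P'$ containing $y$.

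*Derivatives.* For a face $F$ of $P'$, let $W_F$ be the set of $\omega$ for which $y(\omega)$ lies in the relative interior of $F$. This is the set where $r^2z\in\operatorname{relint}F+N_F$, with $N_F$ the normal cone along $F$. The finitely many sets $W_F$ are therefore convex, and almost every $\omega$ is interior to one of them.

On $W_F$, the point $y$ is the projection of $r^2z$ onto the affine hull of $F$. Thus the Lipschitz map $y(\cdot)$ satisfies, almost everywhere,

$$\frac{\partial(g^Ty)}{\partial t}=r^2\|g_{L'}\|^2,\qquad\frac{\partial(u_i^Ty)}{\partial\xi_i}=r^2\|(u_i)_{L'}\|^2.\tag{A.1}$$

*Ranges.* Comparing the maximizer $y$ with $0$ gives

$$\frac{\|y\|^2}{2r^2}+\sum_i\xi_i(1-u_i^Ty)\le2\ell+t\,g^Ty\le14\ell+1.\tag{A.2}$$

Every term on the left is nonnegative. It follows that

$$\|y\|\le6\sqrt{\ell+1}\,r,\qquad0\le1-u_i^Ty\le14\ell+1,$$

and that $g^Ty\le2\ell/R$ when $t=-R$. When $t=R$, comparing $y$ with $v$ gives

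$$R\,g^Ty+2\ell\ge R-2\ell-\tfrac12.$$

For each $\xi$, therefore, $g^Ty$ increases by at least $1-(6\ell+\frac12)/R=\frac12$ as $t$ runs from $-R$ to $R$.

*Averages.* Let $\mathbb E$ denote the mean over $W$, and put

$$V=r^2\|g_{L'}\|^2,\qquad U=1+r^2\sum_i\|(u_i)_{L'}\|^2.$$

Integrating (A.1) and using these ranges, we obtain

$$\mathbb EV\ge\frac1{4R}\ge\frac1{48(\ell+1)},\qquad\mathbb EU\le1+\ell(14\ell+1)\le14(\ell+1)^2.$$

Consequently,

$$\mathbb E(C^2V-U)\ge4.\tag{A.3}$$

Choose $\omega$ with $C^2V>U$. Then $g_{L'}\ne0$, so neither of the two constraints added to $P$ is binding at $y$. Hence $L'=L(y)$, which proves (a).

For (b), note that (A.3) holds for every $r\ge\|v\|$. Call a face $F$ of $P'$ *wide* if the projections of $g,u_1,\dots,u_\ell$ onto its parallel subspace $L'$ span a space of dimension at least two.

On $W_F$ we have $r^2z_{L'}=y_{L'}$. Since $P$ is bounded, $\|z_{L'}\|=O(r^{-2})$ there as $r\to\infty$. If $F$ is wide, the linear map $\omega\mapsto z_{L'}$ has rank at least two, so $W_F$ has measure $O(r^{-4})$. Since $V=O(r^2)$, the wide faces contribute only $O(r^{-2})$ to $\mathbb EV$.

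For large $r$, (A.3) and $U\ge0$ therefore give an $\omega$ with $C^2V>U$ whose face is not wide. As before, $L'=L(y)$ and $g_{L'}\ne0$. Moreover, $(u_i)_{L'}=\alpha_i\,g_{L'}$ with $|\alpha_i|\le C$. The smallest face of $P$ containing $y$ is a polytope on which $g$ is not constant. It thus has an edge direction $e\in L'$ with $g^Te>0$, and $u_i^Te=\alpha_i\,g^Te$. ∎

Proposition A.2 lets us respect any constraints whose slacks change only moderately along $v$.

**Proposition A.3.** *Let $v\in P$ satisfy $g^Tv>0$, and let $S$ be a set of indices with $|a_i^Tv|\le s_i$ for all $i\in S$. Put $C_q=30(q+1)^{3/2}$. Assume one of the following.*

*(a) $\|v\|\le r$, and $\mathcal G$ $c$-spans $L(y)$ for all $y\in P$ with $\|y\|\le6\sqrt{q+1}\,r$.*

*(b) $P$ is bounded and $\mathcal G$ contains its edge directions. In this case put $c=1$.*

*Then there is a step $p$ along $\mathcal G$ with*

$$g^Tp=\frac c{C_q}\,g^Tv,\qquad|a_i^Tp|\le s_i\quad\text{for all } i\in S.$$

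*In case (a), we also have $\|p\|\le r$.*

*Proof.* Scale $g$ so that $g^Tv=1$. For $\eta>0$, apply Proposition A.2 to the vectors $u_i=a_i/(s_i+\eta)$, $i\in S$.

In case (a), we obtain a subspace $L$ that $\mathcal G$ $c$-spans, with

$$1/r\le C_q\|g_L\|,\qquad\|(u_i)_L\|\le C_q\|g_L\|.$$

Choose $d\in\mathcal G\cap L$ with $g^Td\ge c\|g_L\|\|d\|$, and let $p$ be its multiple with $g^Tp=c/C_q$. Then $\|p\|\le1/(C_q\|g_L\|)$. Hence $\|p\|\le r$ and $|u_i^Tp|\le1$.

In case (b), let $p$ be the multiple of the edge direction $e$ with $g^Tp=1/C_q$. Again $|u_i^Tp|\le1$.

In both cases, $|a_i^Tp|\le s_i+\eta$ for $i\in S$. Only finitely many steps along $\mathcal G$ have $g^Tp=c/C_q$, so one of them serves for a sequence $\eta\to0$. ∎

This step may violate a constraint outside $S$. When it does, that constraint can be added to $S$.

**Proposition A.4.** *Let $x\in\Omega$, $x+v\in\Omega$, and $g^Tv>0$.*

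*(a) Suppose $\|v\|\le\delta$, and $\mathcal G$ $c$-spans $L(y)$ for all $y\in\Omega$ with $\|y-x\|\le\delta$. Let $q=|I(x,\delta)|$. Then some step $p$ along $\mathcal G$ satisfies*

$$x+p\in\Omega,\qquad\|p\|\le\delta,\qquad g^Tp\ge g^Tv/\Gamma(q,c).$$

*(b) Suppose $\Omega$ is a polytope and $\mathcal G$ contains its edge directions. Then some step $p$ along $\mathcal G$ satisfies $x+p\in\Omega$ and $g^Tp\ge g^Tv/\Gamma(m,1)$.*

*Proof.* Let $s=b-Ax$. For (a), define $P$ by the constraints in $I(x,\delta)$. On the closed ball of radius $\delta$, the sets $P$ and $\Omega-x$ coincide and have the same binding constraints. Put

$$r=\frac{\delta}{6\sqrt{q+1}},\qquad v_0=\frac r\delta\,v,\qquad S_0=\emptyset.$$

We construct points $v_j\in P$ and index sets $S_j$ with $|S_j|=j$ such that

$$\|v_j\|\le r,\qquad g^Tv_j\ge(c/C_q)^j\,g^Tv_0,\qquad|a_i^Tv_j|\le s_i\quad(i\in S_j).\tag{A.4}$$

Given $v_j$ and $S_j$, let $p_j$ be the step provided by Proposition A.3. If $p_j\in P$, stop.

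Otherwise, let $v_{j+1}$ be the last point of $P$ on the segment from $v_j$ to $p_j$. Some index $i$ satisfies $a_i^Tv_{j+1}=s_i<a_i^Tp_j$, and this index is not in $S_j$. Set $S_{j+1}=S_j\cup\{i\}$. For the new index, $|a_i^Tv_{j+1}|=s_i$. The remaining requirements in (A.4) for $j+1$ hold at both ends of the segment, and hence at $v_{j+1}$.

The construction stops with some $j\le q$. Then $x+p_j\in\Omega$, $\|p_j\|\le\delta$, and

$$g^Tp_j\ge\frac{(c/C_q)^{q+1}}{6\sqrt{q+1}}\,g^Tv\ge\frac{g^Tv}{\Gamma(q,c)}.$$

For (b), use the same construction with $P=\Omega-x$, $q=m$, $c=1$, and $v_0=v$, omitting the bounds on norms. ∎

The last result is the converse of (2.1).

**Proposition A.5.** *Let $s\ge0$ and $\kappa\ge0$. Suppose $g^Tv\le\kappa\|v\|+\tau$ whenever $Av\le s$. Then some $\mu\ge0$ satisfies $\|g-A^T\mu\|\le\kappa$ and $\mu^Ts\le\tau$.*

*Proof.* The hypothesis says that

$$\sup_{Av\le s}\ \min_{\|u\|\le\kappa}(g-u)^Tv\le\tau.$$

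For a continuous concave–convex function on two nonempty closed convex sets, one of them bounded, the supremum and infimum may be exchanged [12, Corollary 37.3.2]. By compactness and lower semicontinuity, some $u$ with $\|u\|\le\kappa$ therefore has $\sup_{Av\le s}(g-u)^Tv\le\tau$. Linear programming duality gives $\mu\ge0$ with $A^T\mu=g-u$ and $\mu^Ts\le\tau$. ∎

## Appendix B. Results for a larger set of search directions

The exponential factor in Theorem 4.6 arises because we allow every complete pattern. A particular larger pattern avoids it. The argument is the classical conformal decomposition into elementary vectors [11], which is used in the same way for coordinate descent in [13] and for augmentation algorithms in [1].

Consider the lines obtained by intersecting some of the hyperplanes $\{w\mid a_i^Tw=0\}$ and $\{w\mid w_j=0\}$. Let $\mathcal E(A)$ consist of the two unit vectors on each such line. This finite set does not depend on $b$.

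**Theorem B.1.** *Suppose Conditions 2 and 4 and Assumption 4.1 hold, and $\mathcal G_k$ contains the directions in $\mathcal E(A)$. If iteration $k$ is unsuccessful, then $x_k$ is a $(\sqrt n\,\sigma_k,\ n\rho(\Delta_k))$-KKT point. In particular,*

$$\chi(x_k)\le\sqrt n\,\sigma_k+n\rho(\Delta_k).$$

*Proof.* Let $x_k+v\in\Omega$. Let $Q$ be the cone of vectors $w$ for which each $a_i^Tw$ and each $w_j$ is either zero or has the same strict sign as the corresponding quantity for $v$. This cone is pointed and polyhedral, and its extreme rays are spanned by members of $\mathcal E(A)$.

By Carathéodory's theorem, $v$ is a sum of at most $n$ steps $p_j\in Q$ along $\mathcal G_k$. Each is feasible from $x_k$, because $a_i^Tp_j\le\max\{a_i^Tv,0\}$. Moreover,

$$\sum_j\|p_j\|\le\sum_j\|p_j\|_1=\|v\|_1\le\sqrt n\,\|v\|.$$

The second inequality of Lemma 4.2 now gives $-\nabla f(x_k)^Tv\le\sqrt n\,\sigma_k\|v\|+n\rho(\Delta_k)$. Apply Proposition A.5. ∎

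## References

[1] J. A. De Loera, R. Hemmecke, and J. Lee, *On augmentation algorithms for linear and integer-linear programming: From Edmonds–Karp to Bland and beyond*, SIAM J. Optim., 25 (2015), pp. 2494–2511.

[2] D. Dadush and N. Hähnle, *On the shadow simplex method for curved polyhedra*, Discrete Comput. Geom., 56 (2016), pp. 882–909.

[3] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[4] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic feasible descent for bound and linearly constrained problems*, Comput. Optim. Appl., 72 (2019), pp. 525–559.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[6] M. Hough and L. Roberts, *Model-based derivative-free methods for convex-constrained optimization*, SIAM J. Optim., 32 (2022), pp. 2552–2579.

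[7] T. G. Kolda, R. M. Lewis, and V. Torczon, *Stationarity results for generating set search for linearly constrained optimization*, preprint; revised version in SIAM J. Optim., 17 (2006), pp. 943–968. Numbered statements are cited from the preprint.

[8] R. M. Lewis and V. Torczon, *Pattern search methods for linearly constrained minimization*, SIAM J. Optim., 10 (2000), pp. 917–941.

[9] S. Lucidi, M. Sciandrone, and P. Tseng, *Objective-derivative-free methods for constrained optimization*, Math. Program., 92 (2002), pp. 37–59.

[10] L. Roberts and C. W. Royer, *Polling set construction and worst-case complexity for direct search under polyhedral convex constraints*, preprint, Optimization Online, May 2026.

[11] R. T. Rockafellar, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969, pp. 104–127.

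[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, J. Optim. Theory Appl., 140 (2009), pp. 513–535.

[14] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.
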